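\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The entropy of near-minimal vertex covers of random graphs grows at least like a square root beyond average degree $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex covers which are slightly larger than the minimum are counted for random graphs with $N$ vertices and average degree $d$. Their number is shown to obey different laws on the two sides of $d=e$. For $d<e$, admitting $\delta N$ additional vertices raises the entropy per vertex above its limit at the threshold by $O(\delta\log(1/\delta))$, and the thermal excess of the cover density is exponentially small in $1/T$. For every $d>e$ the entropy rises at least like $\sqrt\delta$, and the thermal excess is at least of order $T^2$, although the cost function takes only integer values.

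For $d>e$ the effect is already present at a bounded distance from the optimum. For all $N$ in a set of density one, and with probability bounded away from zero, a bounded number of additional vertices multiplies the number of covers by at least $\exp(\mathrm{const}\sqrt N)$. Such entropy differences were predicted heuristically by Krzakala and Martin. The proofs make no assumption on the type of replica symmetry breaking. Matching upper bounds for $d>e$, and the point $d=e$, are left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random graph with $N$ vertices and average degree $d=2c$ typically has a vertex cover (VC) with $xN$ vertices if $x$ exceeds a threshold $x_c$, and none if $x$ lies below it. Hartmann and Weigt \cite{HW} calculated $x_c$ with the replica method. Their formula is exact for $d\le e$, as follows from the leaf-removal analysis of Karp and Sipser \cite{KS,BG,GNS}. For $d>e$ they found further replica symmetric solutions, which did not fit their numerical data. They also estimated the number of VCs for $x>x_c$. That approximation broke down close to $x_c$, and they left the behavior away from the threshold as a problem.

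Here we ask how fast the number of covers grows when the threshold is crossed. Let $G_N$ be the random graph with edge probability $d/N$, and $X_c$ the cardinality of its minimal VCs. Let $\cN_k$ be the number of its VCs with at most $X_c+k$ vertices. We study the entropy and the thermal excess,
\begin{equation}\label{defs}
s_N(\delta)=\frac1N\,\E\log\cN_{\delta N}\ ,\qquad
u_N(T)=\frac1N\,\E\big[\langle|V_{VC}|\rangle_T-X_c\big]\ ,
\end{equation}
where $\langle\cdot\rangle_T$ averages over all covers $V_{VC}$ with weights $e^{-|V_{VC}|/T}$. The functions $s_N$ are monotone and uniformly bounded. By $s$ we denote an arbitrary pointwise limit of a subsequence.

\begin{theorem}\label{thm:main}
The following holds for $0<T\le1$ and all sufficiently small $\delta>0$, with positive constants $C,\theta,a_0$ depending only on $d$. For $0<d<e$,
\begin{equation}\label{below}
s(\delta)-s(0+)\le C\,\delta\log\frac1\delta\ ,\qquad
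\limsup_{N\to\infty}u_N(T)\le Ce^{-\theta/T}\ .
\end{equation}
For every $d>e$,
\begin{equation}\label{above}
s(\delta)-s(0+)\ge a_0\sqrt\delta\ ,\qquad
\liminf_{N\to\infty}u_N(T)\ge a_0T^2\ .
\end{equation}
\end{theorem}

Every excitation costs at least one vertex, so one might expect the activated law in (\ref{below}) at all degrees. By (\ref{above}), the gap has disappeared from the thermodynamics as soon as $d>e$. In the language of the hard-core lattice gas, the density at a large fugacity $\lambda$ stays below the independence ratio by at least $a_0/\log^2\lambda$.

The bounds (\ref{above}) follow from an inequality for finite graphs, which reaches down to a bounded number of additional vertices.

\begin{theorem}\label{thm:finite}
For every $d>e$ there are $a\in(0,1)$ and an integer $B$ such that
\begin{equation}\label{ratio}
\Prob\Big(\cN_{Bk}\ \ge\ e^{a\sqrt{kN}}\,\cN_k\Big)\ \ge\ a
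\end{equation}
holds in both of the following ranges of integers $N$ and $k$:
\begin{itemize}
\item[(i)] $\delta N\le k\le aN$, for any fixed $\delta>0$ and all sufficiently large $N$;
\item[(ii)] $1\le k\le aN$, for all $N$ in a set of density one which depends only on $d$.
\end{itemize}
\end{theorem}

The physical picture behind (\ref{ratio}) is due to Krzakala and Martin \cite{KM}, see also \cite{SM}. They assumed that a system with discrete energies has several macroscopically different valleys at a bounded excitation energy. They then argued that the entropies of these valleys differ by amounts of order $\sqrt N$, so that an excited valley usually contains far more configurations than the ground state. Gapless behavior caused by entropy has since been discussed, numerically and by scaling arguments, for lattice spin glasses \cite{JLMM,JR,THM}. For VC, Zhang, Zeng and Zhou \cite{ZZZ} observed numerically that the $O(T)$ corrections to the replica symmetric cavity fields diverge for $d>e$.

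On the rigorous side, the threshold $x_c$ exists for all $d$ \cite{BGT}, and replica calculations give bounds on it \cite{FL,PT}. A recent preprint \cite{OA} establishes the M\'ezard--Parisi variational formula for a class of diluted models; it is not used here. Multiple valleys and chaos in the disorder are known for the Sherrington--Kirkpatrick model \cite{Ch}, and disorder chaos for some diluted models of large connectivity \cite{CP}. We do not know of an earlier proof of bounds like (\ref{above}) or (\ref{ratio}) for a diluted model with integer energies.

Section \ref{sec:model} fixes the notation and lists the results taken from the literature. The case $d<e$ is settled in section \ref{sec:low}. Section \ref{sec:high} is the core of the work and treats $d>e$. Some consequences and open questions follow in section \ref{sec:concl}. Two calculations are deferred to appendices.

\section{The model}\label{sec:model}

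\subsection{Vertex covers and independent sets}

The complement of a VC is an independent set, and we mostly work with the latter. The independence number of a graph $G$ is written $\alpha(G)$. Thus $\cN_k$ counts the independent sets $I$ with $|I|\ge\alpha(G)-k$. Under $\langle\cdot\rangle_T$ the set $I$ has weight $\lambda^{|I|}$, with $\lambda=e^{1/T}$. Our temperature is conjugate to the size of the cover, whereas the one in \cite{HW} is conjugate to the number of uncovered edges.

Adding or deleting one edge or one vertex changes $\alpha$ by at most one. This will be used without further mention. The graph $G-Q$ is obtained by deleting the vertex set $Q$, which amounts to placing $Q$ in the cover.

\subsection{Random graphs}

Multiple edges have no effect on covers. We may therefore generate $G_N$ by giving each pair of distinct vertices an independent Poisson number of edges with mean $\omega_N=-\log(1-d/N)$. Neighborhoods of fixed radius converge to those of the Galton--Watson tree with offspring law $\Po(d)$. Throughout, $D$ is a $\Po(d)$ variable, $t_+=\max(t,0)$, and $\alpha_N=\E\,\alpha(G_N)$.

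\subsection{Rigorously known results}\label{sec:known}

The limit $\alpha_\infty=\lim\alpha_N/N=1-x_c$ exists for all $d$ \cite{BGT}. Let $W=W(d)$ solve $We^W=d$, so that $W<1$ exactly for $d<e$. For $d\le e$ the map $p\mapsto\exp(-de^{-dp})$ has the single fixed point $p_*=W/d$ in $[0,1]$, and \cite{KS,GNS}
\begin{equation}\label{ks}
\alpha_\infty=p_*+\frac d2\,p_*^2\ .
\end{equation}
This is the formula of \cite{HW}.

Next we need the bound with one step of replica symmetry breaking \cite{FL}, \cite[Theorem 3]{PT}. Take i.i.d.\ random probability measures on a compact subinterval of $(0,1)$, and draw $p_1,p_2,\dots$ independently, one from each. Let $\E'$ be the expectation for fixed measures and fixed $D$. Then, for $\lambda>1$ and $0<m<1$,
\[
m\,\alpha_\infty\log\lambda\le\E\log\E'\Big(1+\lambda\prod_{i\le D}(1-p_i)\Big)^m-\frac d2\,\E\log\E'(1-p_1p_2)^m .
\]
(The cited theorem is applied with a finite penalty for uncovered edges, which is then sent to infinity, as in \cite[Section 3.2]{LO}.) We put $\lambda=e^\beta$, $m=y/\beta$, $p_i=1/(1+e^{-\beta h_i})$ and let $\beta\to\infty$. For $y>0$, and for fields $h_i$ drawn from i.i.d.\ random measures on $[0,1]$, this gives
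\begin{equation}\label{rsb}
\alpha_\infty\le\frac1y\,\E\log\E'e^{y(1-h_1-\dots-h_D)_+}-\frac d{2y}\,\E\log\E'e^{-y\min(h_1,h_2)}\ .
\end{equation}

The last tool is a decoupling inequality \cite{RZ,XR}. Let $X$ have $t$ independent coordinates, and let $Y$ be another random variable. Let $X'$ be a copy of $X$ which is independent of $Y$. If changing one coordinate of $x$ changes $\varphi(x,y)$ by at most one, then
\begin{equation}\label{dec}
\E\,\varphi(X,Y)\le\E\,\varphi(X',Y)+\sqrt{t\,\mathsf I(X;Y)}\ ,
\end{equation}
where $\mathsf I$ is the mutual information. Indeed, the bounded-differences estimate and the entropy inequality bound the difference of the two expectations by $\mathsf I(X;Y)/\beta+t\beta/8$, for every $\beta>0$.

\section{Leaf removal for low vertex degrees}\label{sec:low}

In this section $d<e$, and we prove (\ref{below}). The entropy which can be gained by a local defect will be bounded by the number of leaf removals needed to reach its position.

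On a locally finite rooted tree put $\xi_0\equiv\infty$ and
\begin{equation}\label{xi}
\xi_{t+1}(v)=\sum_{w\text{ child of }v}\Big(1+\min_{w'\text{ child of }w}\xi_t(w')\Big)\ .
\end{equation}
An empty sum is $0$, and an empty minimum is $\infty$. The $\xi_t$ decrease to a limit $\xi$ which satisfies the same recursion. A vertex $v$ and its child $w$ cannot both have finite $\xi$. Otherwise $w$ has a child $w'$ with $\xi(w')<\xi(v)$, and $(w,w')$ is another such pair with a smaller sum of values. On the Galton--Watson tree, $p_t=\Prob(\xi_t<\infty)$ obeys $p_{t+1}=\exp(-de^{-dp_t})$. Hence $\Prob(\xi<\infty)=p_*$.

\begin{lemma}\label{lem:tail}
For $d<e$ there is $\theta\in(0,1)$ with $\E[e^{\theta\xi};\,\xi<\infty]<\infty$.
\end{lemma}

\begin{proof}
Let $\tilde\xi$ have the law of $\xi$ given that it is finite. Under this conditioning at the root, the children having exactly $i\ge1$ children of finite value occur in independent Poisson numbers with means $de^{-W}W^i/i!$. These finite values are independent copies of $\tilde\xi$. The mean for $i=1$ is $W^2<1$, and all the means add up to at most $d$.

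Put $f(y)=\E e^{\theta\min(\tilde\xi,y)}-1$. For two independent copies and any $y_0>0$,
\[
\E e^{\theta\min(\tilde\xi_1,\tilde\xi_2,y)}\le e^{\theta y_0}+\Prob(\tilde\xi>y_0)f(y)\ .
\]
Inserting this into (\ref{xi}) for the children with $i\ge2$, we find
\[
\log(1+f(y))\le d\big(e^{\theta(1+y_0)}-1\big)+e^\theta\big(W^2+d\,\Prob(\tilde\xi>y_0)\big)f(y)\ .
\]
Choose $y_0$ so that, for all small $\theta$, the coefficient of $f(y)$ is at most some $\kappa<1$. Choose $f_0>0$ with $\log(1+f_0)>\kappa f_0$. For small $\theta$ the inequality excludes $f(y)=f_0$. Since $f$ is continuous and $f(0)=0$, it stays below $f_0$ for all $y$.
\end{proof}

Consider the hard-core measure on a tree, with an arbitrary boundary condition beyond depth $2t$. The occupation ratios of the subtrees satisfy $R_v=\lambda\prod_w(1+R_w)^{-1}$, the product running over the children of $v$. In particular $R_w\le\lambda/R_{w'}$ for each child $w'$ of $w$. Induction on $t$ gives, at the root,
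\begin{equation}\label{ratiobound}
R_v\ge\lambda\,2^{-\xi_t(v)}\ .
\end{equation}

In $G_N$ we evaluate $\xi_t(v)$ on the tree of non-backtracking walks from $v$. For an edge $uv$ we evaluate $\xi_t(u\to v)$ on the tree of those walks from $u$ which do not start with this edge. Call a vertex \emph{settled} if its value is finite, and an edge settled if both of its values are finite. By the remark on parents and children, the settled vertices and edges are pairwise disjoint.

Let $\chi(t)=\min(1,2^t/\lambda)$, and consider tree-like neighborhoods. By (\ref{ratiobound}), a settled vertex is missing from $I$ with probability at most $\chi(\xi_t(v))$. For each boundary condition, both ends of a settled edge are missing with probability $(1+R_{u\to v}+R_{v\to u})^{-1}\le\chi(\xi_t(u\to v))$. Local convergence therefore yields
\[
\liminf_{N\to\infty}\frac1N\E\langle|I|\rangle_T\ge\Big(1+\frac d2\,p_t\Big)\,\E[1-\chi(\xi_t);\,\xi_t<\infty]\ .
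\]
We let $t\to\infty$ and use (\ref{ks}), $\chi(\xi)\le e^{\theta\xi}\lambda^{-\theta}$ and Lemma \ref{lem:tail}. This proves the second bound in (\ref{below}).

For the first one put $f_N(\beta)=N^{-1}\E\log\sum_Ie^{-\beta(\alpha(G_N)-|I|)}$, so that $f_N'(\beta)=-u_N(1/\beta)$. Then $s_N(\delta)\le f_N(\beta)+\beta\delta$. There are at most $2^N$ independent sets, so $f_N(\beta')\le s_N(\delta')+N^{-1}\log2$ whenever $\beta'\ge1/\delta'$. Integrating the bound on $u_N$ from $\beta$ to a large $\beta'$, with Fatou's lemma, gives
\[
s(\delta)-s(\delta')\le\beta\delta+(C/\theta)\,e^{-\theta\beta}
\]
for all $\delta'>0$. The choice $\beta=\theta^{-1}\log(1/\delta)$ completes the proof of (\ref{below}).

\section{Statistical mechanics beyond $d=e$}\label{sec:high}

\subsection{General strategy}

From now on $d>e$. We do not construct the valleys of \cite{KM}. Instead we remove $\ell$ random edges from the graph, where $\ell$ is of order $k$, and ask how strongly they influence the near-minimal covers. There are four steps.
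\begin{enumerate}
\item No replica symmetric solution gives the true value of $x_c$ (section \ref{sec:rs}).
\item Consequently, a rule which covers each of the $\ell$ edges without seeing the others wastes a number of vertices proportional to $\ell$ (section \ref{sec:rule}).
\item Consequently, the local occupation probabilities cannot be predicted without these edges, even with a small multiple of $\ell$ bits of advice (section \ref{sec:pred}).
\item Small pendant trees act as random fields which change the entropy but not the energy (section \ref{sec:pend}). We move about $\sqrt{\ell N}$ of them to favorable places. This gains an entropy of order $\sqrt{\ell N}$. By step 3 it can be done in a way which hardly affects the graph without the $\ell$ edges. That graph must therefore have had the larger entropy from the start (section \ref{sec:move}).
\end{enumerate}

Step 3 produces a constant $b=b(d)>0$. The parameters of the proof are then fixed in the following order: a small $\eps\le1/4$ and large integers $r$ and $S$; a large integer $R$; a small $a$. Finally $N$ is taken large. The letter $C$ and the constants in $O(\cdot)$ depend on $d$ alone.

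\subsection{The replica symmetric functional}\label{sec:rs}

For a probability law $\pi$ on $[0,1]$ and independent fields $h_i$ with this law, set
\begin{equation}\label{Phi}
\psi=(1-h_1-\dots-h_D)_+\ ,\qquad
\Phi(\pi)=\E\,\psi+\frac d2\,\E\min(h_1,h_2)\ .
\end{equation}
The functional is weakly continuous, so it has a minimum $\Phi_*$. Its saddle point equation says that $\psi$ has law $\pi$. This is the threshold equation of \cite{HW}, written for the negative part of the rescaled field. The simple solution of \cite{HW} lives on $\{0,1\}$, and the multi-peak solutions live on finer grids. The next statement covers all of them, and continuous field distributions as well.

\begin{proposition}\label{prop:strict}
For every $d>e$ one has $\alpha_\infty<\Phi_*$.
\end{proposition}

The proof is given in appendix \ref{app:rs}. Put $\gamma=(\Phi_*-\alpha_\infty)/2$. We call the pair $(N,k)$ \emph{regular} if
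\begin{equation}\label{regular}
\alpha_{N+M}-\alpha_N\le(\Phi_*-\gamma)M\qquad\text{for all }k\le M\le N\ .
\end{equation}
Since $\alpha_N=\alpha_\infty N+o(N)$, all pairs with $k\ge\delta N$ are regular once $N$ is large. Small $k$ are covered by the following lemma, proved in appendix \ref{app:dens}.

\begin{lemma}\label{lem:dens}
The integers $N$ for which $(N,1)$ is regular have density one.
\end{lemma}

For Theorem \ref{thm:finite} it thus suffices to prove (\ref{ratio}) for regular pairs with $1\le k\le aN$ and $N$ large. We fix such a pair and write $G=G_N$.

\subsection{Pendant trees as random fields}\label{sec:pend}

Let $\Gamma$ be the tree whose root carries one leaf and $r$ paths of two further vertices each. It has $2r+2$ vertices and $\alpha(\Gamma)=r+1$. Of its $2^r+1$ maximum independent sets, exactly one contains the root.

Split the vertices of $G$ into a fixed set $V_1$ of size $\lfloor\eps N\rfloor$ and the rest $V_0$, and put $n=|V_0|$. A \emph{pendant} is a component of $G[V_1]$ which is a copy of $\Gamma$ and is joined to $V_0$ by a single edge, starting at its root. The other end of this edge is its \emph{anchor}. The number of pendants divided by $N$ converges in probability to a constant $2\varrho>0$, depending on $d,\eps,r$.

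Put $L=\lfloor\varrho N\rfloor$, and let $m$ be the number of edges inside $V_0$. The event $\mathcal G$ that $m\ge N/2$ and that there are at least $L$ pendants has probability $1-o(1)$. Until the end of section \ref{sec:move}, all probabilities are conditional on $\mathcal G$.

Remove the first $L$ pendants, in the order of their roots. Call the remaining graph $H$ and the anchors $z=(z_1,\dots,z_L)$. Order and orient the edges inside $V_0$ at random, and call them $e_i=(u_i,v_i)$, $i\le m$. Let $\mathcal O$ consist of $m$ and of all information on the edges meeting $V_1$, except for $z$. Given $\mathcal O$, the $e_i$ are uniform pairs of distinct vertices of $V_0$, the $z_i$ are uniform in $V_0$, and all of them are independent. Conditioning on $H$ will mean conditioning on $(\mathcal O,e_1,\dots,e_m)$.

We describe an independent set by its indicator $\sigma$. With $\eta=\log(1+2^{-r})$, define
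\begin{equation}\label{Z}
Z_k(H,z)=\sum_{\sigma}\exp\Big(-\eta\sum_{i\le L}\sigma_{z_i}\Big)\ ,
\end{equation}
where the sum runs over the independent sets of $H$ of size at least $\alpha(H)-k$. We have $\alpha(G)=\alpha(H)+(r+1)L$, wherever the anchors are. Up to the factor $(2^r+1)^L$, the weight in (\ref{Z}) counts the extensions of $\sigma$ by maximum independent sets of the $L$ pendants. In a set counted by $\cN_k$, at most $k$ pendants are not filled optimally. Choosing these pendants and their states gives a factor of at most $(4^{r+1}eN/k)^k$. Using $\log t\le\sqrt t$, we get for all $1\le k\le N$
\begin{equation}\label{count}
Z_k(H,z)\ \le\ \frac{\cN_k}{(2^r+1)^L}\ \le\ Z_k(H,z)\,\exp\big(2^{r+2}\sqrt{kN}\big)\ .
\end{equation}

\subsection{Covering edges one at a time}\label{sec:rule}

Let $\cW$ be a fixed set of $\ell$ labels not exceeding $N/2$. Let $K$ be $H$ without the edges $e_i$, $i\in\cW$. Conditioning on $K$ means conditioning on $\mathcal O$ and on all other $e_i$.

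A \emph{rule} is a function $p$ from ordered pairs in $V_0$ to $[0,1]$. Applied to $(u,v)$, it selects $v$ with probability $p(u,v)$, and $u$ otherwise. Apply it independently to $\ell$ fresh uniform pairs of distinct vertices, and let $Q$ be the set of selected vertices. For fixed $K$ we define
\[
\val(K)=\max_p\ \E_Q\,\alpha(K-Q)\ .
\]
The rule may depend on $K$ in an arbitrary way. It only lacks knowledge of the other $\ell-1$ pairs.

\begin{lemma}\label{lem:rule}
Let $\eps$ be small and $\ell$ be large, both in terms of $d$, and let $dk\le\ell\le\eps N$. Then, for large $N$,
\[
\E\,\val(K)\le\E\,\alpha(H)-\gamma\ell/d\ .
\]
\end{lemma}

\begin{proof}
The argument is a variant of the cavity scheme of \cite{ASS}. Put $M=\lceil2\ell/d\rceil$, so that $k\le M\le\eps N$. A \emph{new vertex} is one with $\Po(d)$ independent uniform neighbors in $V_0$. Let $K^+$ be $K$ with $M$ new vertices. We first show that, for every fixed $K$,
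\begin{equation}\label{cavity}
\E\,\alpha(K^+)\ge\val(K)+M\Phi_*-O(M^{2/3})\ .
\end{equation}

Fix an optimal rule and put $w=M^{2/3}$. For $0\le t\le1$ construct $K_t$ from $K$ by three independent operations. Add $\Po(tM)$ new vertices. Delete the vertices selected by the rule from $\Po((1-t)dM/2)$ uniform pairs. Delete $\Po(w)$ uniform vertices of $V_0$. Repeated deletions have no effect. Up to $O(M^{2/3})$, the mean $\E\,\alpha(K_t)$ equals $\val(K)$ at $t=0$ and $\E\,\alpha(K^+)$ at $t=1$.

For $v\in V_0$ define the field $h_v=\E[\alpha(K_t)-\alpha(K_t-v)]\in[0,1]$. The field of a selected vertex is at least the smaller field of its pair. Differentiating the Poisson intensities, we obtain
\begin{equation}\label{deriv}
\frac1M\,\frac{\partial}{\partial t}\,\E\,\alpha(K_t)\ge\E\big(1-\alpha(K_t)+\alpha(K_t-\{x_1,\dots,x_D\})\big)_+
+\frac d2\,\E\min(h_{x_1},h_{x_2})-\frac dn\ ,
\end{equation}
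with $x_1,x_2,\dots$ independent and uniform in $V_0$.

The uniform deletions make the fields almost additive. Let $\Pi$ be their Poisson process and $g$ a function of it with values in $[0,1]$. For $\chi:V_0\to[-1,1]$ and uniform $x$, Mecke's formula gives
\[
w\,\E_x\big[\chi(x)\big(\E g(\Pi+x)-\E g(\Pi)\big)\big]=\mathrm{Cov}\Big(g(\Pi),\sum_{v\in\Pi}\chi(v)\Big)\le\sqrt w\ .
\]
Hence $\E_x|\E g(\Pi+x)-\E g(\Pi)|\le w^{-1/2}$. Now delete $x_1,\dots,x_D$ one after another. By $i-1$ applications of this estimate, the cost of deleting $x_i$, averaged over $K_t$, differs from $h_{x_i}$ by at most $(i-1)w^{-1/2}$ in mean absolute value. By Jensen's inequality, the first term on the right of (\ref{deriv}) is thus at least $\E(1-\sum_{i\le D}h_{x_i})_+-d^2w^{-1/2}$. Comparing with (\ref{Phi}) for the empirical law of the $h_v$, we see that (\ref{deriv}) is at least $\Phi_*-O(M^{-1/3})$. Integration over $t$ gives (\ref{cavity}).

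It remains to relate $K^+$ to $G_{N+M}$. Without the conditioning on $\mathcal G$, a copy $G'$ of $G_{N+M}$ arises from $G$ as follows. Keep each edge with probability $\omega_{N+M}/\omega_N$, and add $M$ vertices with their own Poisson edges. The number of edges lost inside $V_0$ is Poisson with mean $\ell+O(\eps M+1)$. By exchangeability, we may take them to be the first ones in an ordering of the labels which begins with $\cW$. On average $O(\eps M)$ other edges are lost. Each added vertex has $\Po(d+O(\eps))$ edges to $V_0$, and on average $O(\eps)$ other edges.

On $\mathcal G$, the graph $G'$ can therefore be coupled to $K^+$, with the pendants put back, so that they differ in $O(\eps M+\sqrt M)$ edges on average. The difference $\alpha(G')-\alpha(G)$ has second moment $O(M^2)$, so conditioning on $\mathcal G$ changes its mean by $o(1)M$. It follows that
\[
\E[\alpha(K^+)-\alpha(H)]\le\alpha_{N+M}-\alpha_N+O(\eps M+\sqrt M)+o(1)M\ .
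\]
Together with (\ref{regular}) and (\ref{cavity}) this gives $\E[\alpha(H)-\val(K)]\ge\gamma M/2$.
\end{proof}

\subsection{The occupation probabilities cannot be predicted}\label{sec:pred}

Given $(H,z)$, draw $\sigma$ with probability proportional to its weight in $Z_k(H,z)$. The joint law of $(H,z,\sigma)$ is invariant under permutations of the edge labels. We first reduce the correlations of $\sigma$ by revealing some of its entries, a device known as pinning \cite{Mo,RT}. Put
\[
P_i=(\sigma_{u_1},\dots,\sigma_{u_i})\ ,\qquad q^{(i)}_v=\E[\sigma_v\mid H,P_i]\quad(v\in V_0)\ .
\]
The anchors are averaged out here. The vector $q^{(i)}$ is a symmetric function of $e_{i+1},\dots,e_m$.

We take $a$ so small that $R^{R+1}k\le\min(\eps N,L)$. The numbers $\vartheta_i=\E(q^{(i)}_{u_m})^2$ lie in $[0,1]$. They are nondecreasing in $i$, being second moments of a martingale. So there is $j\in\{Rk,R^2k,\dots,R^Rk\}$ with $\vartheta_{Rj}-\vartheta_j\le1/R$. We fix
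\[
\ell=(R-1)j\ ,\qquad\cW=\{j+1,\dots,j+\ell\}\ ,\qquad P=P_j\ ,\qquad q=q^{(j)}\ ,
\]
and define $K$ with this $\cW$. Note that
\begin{equation}\label{scales}
k\le\ell/R\ ,\qquad j\le2\ell/R\ ,\qquad j+\ell\le R^{R+1}k\ .
\end{equation}
For large $R$, Lemma \ref{lem:rule} applies. Exchanging the labels $i$ and $m$ shows that
\begin{equation}\label{pin}
\E\big(q^{(i-1)}_{u_i}-q_{u_i}\big)^2=\vartheta_{i-1}-\vartheta_j\le1/R\qquad(i\in\cW)\ .
\end{equation}

For functions on $V_0$, a bar denotes the average over $V_0$, and $\|f\|^2=\overline{f^2}$. Put
\[
\tau=\frac1S\sqrt{\frac\ell L}\ \le1\ .
\]
As advice we take vertices $y_1,y_2,\dots$ of $V_0$. Given $(H,P)$ they are i.i.d.\ and independent of $(z,\sigma)$, with density $1-\tau(q_v-\bar q)$ with respect to the uniform law. Let $Y_t=(y_1,\dots,y_{tL})$, and define the prediction error
\[
\cE_t=\E\,\big\|\,q-\E[q\mid K,P,Y_t]\,\big\|^2\ .
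\]

\begin{lemma}\label{lem:pred}
There is $b=b(d)>0$ such that $\cE_t\ge b$ for all $0\le t\le S$, provided that $\eps$ is small and $S,R$ are large in terms of $d$.
\end{lemma}

\begin{proof}
We turn a good prediction into a good rule. Write $Y=Y_t$ and $\hat q=\E[q\mid K,P,Y]$. There are at least $N/4$ labels above $j+\ell$, and they are exchangeable. The degrees have bounded second moments, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{endpoint}
\E(q_{u_m}-\hat q_{u_m})^2\le\frac4N\,\E\sum_{v\in V_0}\deg(v)\,|q_v-\hat q_v|\le C\cE_t^{1/2}\ .
\end{equation}

For $i\in\cW$ put $p(e_i)=\E[q_{u_i}\mid K,P,Y,e_i]$. By symmetry the function $p$ does not depend on $i$. It is a rule determined by $(K,P,Y)$. Exchanging the labels $i$ and $m$ leaves $q$, $P$ and the conditional law of $Y$ unchanged. Hence $\E(q_{u_i}-p(e_i))^2$ is also the error of the best predictor of $q_{u_m}$ from $(K,P,Y,e_i)$. One such predictor is $\hat q_{u_m}$. With (\ref{pin}) and (\ref{endpoint}) we obtain
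\begin{equation}\label{close}
\E\big|q^{(i-1)}_{u_i}-p(e_i)\big|\le R^{-1/2}+C\cE_t^{1/4}\ .
\end{equation}

Given $(H,P,Y)$, the entries $\sigma_{u_i}$, $i\in\cW$, can be generated successively as the indicators of $U_i\le q^{(i-1)}_{u_i}$. Here the $U_i$ are i.i.d.\ uniform on $[0,1]$ and independent of $(H,P,Y)$. Select $v_i$ if $\sigma_{u_i}=1$, and $u_i$ otherwise. The selected set $Q^*$ avoids the independent set $\sigma$, so $\alpha(K-Q^*)\ge\alpha(H)-k$. Let $Q$ be selected in the same way, but according to whether $U_i\le p(e_i)$. By (\ref{close}),
\[
\E\,\alpha(K-Q)\ge\E\,\alpha(H)-k-\ell\big(R^{-1/2}+C\cE_t^{1/4}\big)\ .
\]

The rule $p$ still depends on the removed edges through $(P,Y)$. Given $K$, the pairs $X_i=(e_i,U_i)$, $i\in\cW$, are independent. For a fixed rule, each of them changes $\alpha(K-Q)$ by at most one. The vector $P$ has $j$ bits. Given $(H,P)$, each $y_i$ has relative entropy at most $\tau^2$ with respect to the uniform law. Therefore
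\[
\mathsf I(X;P,Y\mid K)\le j+SL\tau^2\le\ell\,(2/R+1/S)\ .
\]
Applying (\ref{dec}) conditionally on $K$ gives $\E\,\alpha(K-Q)\le\E\,\val(K)+\ell\sqrt{2/R+1/S}$. Lemma \ref{lem:rule} now yields
\[
\gamma/d\le1/R+R^{-1/2}+\sqrt{2/R+1/S}+C\cE_t^{1/4}\ ,
\]
which proves the claim.
\end{proof}

\subsection{Moving the pendants}\label{sec:move}

The errors $\cE_t$ are nonincreasing in $t$ and lie in $[0,1]$. Choose $t<S$ with $\cE_t-\cE_{t+1}\le1/S$, and put
\[
Y=Y_t\ ,\qquad\hat q=\E[q\mid K,P,Y]\ ,\qquad\zeta=q-\hat q-\overline{(q-\hat q)}\ .
\]
Both $n\bar q$ and $n\overline{\hat q}$ lie between $\alpha(K)-\ell-k-|V_1|$ and $\alpha(K)$. The subtracted average is therefore at most $6\eps$ in modulus. We require
\[
36\eps^2\le b/2\ ,\qquad\eta\le b/16\ ,\qquad S\ge(16/b)^2\ .
\]
Then Lemma \ref{lem:pred} gives $\E\|\zeta\|^2\ge b/2$. Moreover $|\zeta_v|\le2$, $\bar\zeta=0$ and $\E[\zeta\mid K,P,Y]=0$.

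Now each anchor $z_i$ is replaced, independently with probability $\tau$, by a sample from the density $1-\zeta_v/2$. Call the resulting vector $z'$. The next lemma says that this move raises the entropy of $H$, while it has a much smaller effect on quantities which depend on the edges only through $K$.

\begin{lemma}\label{lem:move}
One has
\begin{equation}\label{gain}
\E\log Z_k(H,z')\ge\E\log Z_k(H,z)+\frac b8\,\eta\tau L-j\ .
\end{equation}
If changing one anchor changes a function $\Theta(K,z)$ by at most $\eta$, then
\begin{equation}\label{blind}
\E\,\Theta(K,z')\le\E\,\Theta(K,z)+\frac b{16}\,\eta\tau L+\eta\sqrt{jL}\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu(P)$ be the probability of the observed pattern $P$, given $(H,z)$. Then $\E\log\mu(P)\ge-j\log2$. Given $(H,z,P)$, the vector $z'$ is independent of $\sigma$. We keep in $Z_k(H,z')$ only the configurations showing the pattern $P$, and use Jensen's inequality. This gives
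\begin{equation}\label{jensen}
\E\log\frac{Z_k(H,z')}{Z_k(H,z)}\ge-j+\eta\sum_{i\le L}\E(\sigma_{z_i}-\sigma_{z_i'})
=-j+\eta\tau\sum_{i\le L}\E\Big(\sigma_{z_i}-\bar\sigma+\frac12\,\overline{\zeta\sigma}\Big)\ .
\end{equation}
Omitting the $i$-th field in (\ref{Z}) yields a measure which does not depend on $z_i$, and changes all probabilities by factors between $e^{-\eta}$ and $e^\eta$. Hence $\E\sigma_{z_i}\ge e^{-2\eta}\E\bar\sigma\ge\E\bar\sigma-2\eta$. From $\E[\sigma_v\mid H,P,Y]=q_v$ and the properties of $\zeta$ we get
\[
\E\,\overline{\zeta\sigma}=\E\,\overline{\zeta q}=\E\,\overline{\zeta(q-\hat q)}=\E\|\zeta\|^2\ge b/2\ .
\]
So each term of the last sum in (\ref{jensen}) is at least $b/4-2\eta\ge b/8$. This is (\ref{gain}).

For (\ref{blind}), let $z''$ be the result of applying the same move to fresh uniform anchors, independent of everything else. Given $H$, the anchors are independent and $\mathsf I(z;P\mid H)\le j$. Given $(H,P)$, neither $Y$ nor the move depends on $z$. We may thus apply (\ref{dec}) to $\eta^{-1}\E[\Theta(K,z')\mid H,P,z]$, conditionally on $H$, and obtain
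\[
\E\,\Theta(K,z')\le\E\,\Theta(K,z'')+\eta\sqrt{jL}\ .
\]

Given $(H,P,Y)$, the $z_i''$ are i.i.d.\ with density $1-\tau\zeta/2$. They can also be produced from the next block of advice. With probability $1/2$ take $z_i''=y_{tL+i}$, and otherwise sample $z_i''$ from the density $1+\tau(\hat q_v-\overline{\hat q})$. In this representation $z''$ depends only on $(K,P,Y_{t+1})$ and on independent randomness. Therefore $\zeta^{(i)}=\E[\zeta\mid K,P,Y,z_1'',\dots,z_{i-1}'']$ satisfies
\[
\E\|\zeta^{(i)}\|^2\le\E\,\big\|\E[q\mid K,P,Y_{t+1}]-\hat q\big\|^2=\cE_t-\cE_{t+1}\le1/S\ .
\]
Given $(K,P,Y)$ and its predecessors, $z_i''$ has density $1-\tau\zeta^{(i)}/2$. Its mean total variation distance from the uniform law is at most $\tau/\sqrt S$. Coupling one coordinate after another, we obtain i.i.d.\ uniform anchors which are independent of $K$ and differ from $z''$ in at most $\tau L/\sqrt S\le b\tau L/16$ places on average. This proves (\ref{blind}).
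\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We use $\Theta(K,z)=\log Z_{k+\ell}(K,z)$. For every choice of the anchors,
\begin{equation}\label{sandwich}
\log Z_k(H,z)\ \le\ \Theta(K,z)\ \le\ \log Z_{k+2\ell}(H,z)+\ell\ .
\end{equation}
The first inequality holds because $K$ is a spanning subgraph of $H$ with $\alpha(K)\le\alpha(H)+\ell$. For the second one, remove the vertices $u_i$, $i\in\cW$, from an independent set of $K$. The result is independent in $H$ and its weight is not smaller. This map is at most $2^\ell$-to-one.

Consider
\[
\Xi=\big[\log Z_k(H,z')-\log Z_k(H,z)\big]-\big[\Theta(K,z')-\Theta(K,z)\big]\ .
\]
Recall that $\tau L=\sqrt{\ell L}/S$ and $j\le L$. Lemma \ref{lem:move} and (\ref{scales}) give, for large $R$,
\[
\E\,\Xi\ge\Big(\frac{\eta b}{16S}-2\sqrt{2/R}\Big)\sqrt{\ell L}\ \ge\ a_1\sqrt{\ell L}\ ,\qquad a_1=\frac{\eta b}{32S}\ .
\]
On the other hand, $|\Xi|$ is at most $2\eta$ times the binomial number of moved anchors, so $\E\,\Xi^2\le9\ell L$. By the Paley--Zygmund inequality, $\Xi\ge a_1\sqrt{\ell L}/2$ holds with probability at least $a_1^2/36$.

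We apply the left part of (\ref{sandwich}) at $z'$, its right part at $z$, and then (\ref{count}). This gives
\[
\log\frac{\cN_{k+2\ell}}{\cN_k}\ \ge\ \Xi-\ell-2^{r+2}\sqrt{kN}\ .
\]
The constants $a_1,\varrho,r$ do not depend on $R$. By (\ref{scales}), the last term is at most $a_1\sqrt{\ell L}/8$ if $R$ is large. The same bound then holds for $\ell$ if $a$ is small. Put $B=3R^{R+1}$, so that $k+2\ell\le Bk$. Given $\mathcal G$, we have shown that
\[
\log(\cN_{Bk}/\cN_k)\ge a_1\sqrt{kL}/4
\]
with probability at least $a_1^2/36$. Since $\mathcal G$ has probability $1-o(1)$, (\ref{ratio}) follows after decreasing $a$ once more.
\end{proof}

\subsection{The entropy and the thermal excess}

It remains to deduce (\ref{above}). The ratio $\cN_{Bk}/\cN_k$ is never below one, so (\ref{ratio}) implies $\E\log(\cN_{Bk}/\cN_k)\ge a^2\sqrt{kN}$. With $k=\lfloor\delta N/B\rfloor$ and $\delta\le a$ we find
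\[
s(\delta)-s(0+)\ \ge\ s(\delta)-s(\delta/B)\ \ge\ a^2\sqrt{\delta/B}\ .
\]
On the event in (\ref{ratio}), the covers with at most $X_c+k$ vertices have total Gibbs probability at most
\begin{equation}\label{gibbs}
\frac{\cN_k}{e^{-Bk/T}\cN_{Bk}}\le\exp\big(Bk/T-a\sqrt{kN}\big)\ .
\end{equation}
For $k=\lfloor(aT/2B)^2N\rfloor$ this tends to zero. Hence $\liminf u_N(T)\ge a^3T^2/(4B^2)$. Only range (i) of Theorem \ref{thm:finite} has been used, so no values of $N$ are excluded. The proof of Theorem \ref{thm:main} is complete.

\section{Conclusions and outlook}\label{sec:concl}

The average degree $e$ was found to separate two laws for the number of near-minimal VCs. Below it the low-temperature behavior is activated. Above it the entropy rises at least like a square root, and the thermal excess is bounded below by a power of $T$. The transition located in \cite{HW} can thus be recognized from the entropy alone, without reference to replicas or to leaf removal.

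For $d>e$, the case $k=1$ of Theorem \ref{thm:finite} has two further consequences. Both hold with probability at least $a$, for $N$ in a set of density one. First, by (\ref{gibbs}), an equilibrium sample at any temperature $T\ge2B/(a\sqrt N)$ is a minimal cover with probability at most $e^{-a\sqrt N/2}$. On these graphs even a perfectly equilibrated annealing procedure has to go down to temperatures of order $N^{-1/2}$. Second, the independence polynomial has a root of modulus at least $(e^{a\sqrt N/B}-1)/N$. Indeed, if all roots have modulus at most $t$, then Vieta's formulas give $\cN_B/\cN_0\le(1+Nt)^B$.

Several questions remain. We expect the exponents in (\ref{above}) to be exact, but we have proved only the lower bounds. The point $d=e$ is not covered by either argument. The exceptional values of $N$ in Theorem \ref{thm:finite}(ii) would disappear if $\alpha_{N+1}-\alpha_N$ were known to converge. Finally, our random fields come from pendant trees, so graphs of constant degree require a different source of entropic disorder.

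\appendix

\section{Instability of the replica symmetric saddle point}\label{app:rs}

Here Proposition \ref{prop:strict} is proved. As in \cite{To,CLMS} for other models, we perturb the one-step bound around a replica symmetric solution. The difficulty is that the optimal field distribution is not known explicitly.

\paragraph{The saddle point.} Let $\pi$ minimize $\Phi$, and let $\pi'$ be the law of $\psi$. Write $F,\tilde F$ for the tail functions of $\pi,\pi'$. One additional field $h$ changes $\psi$ into $(\psi-h)_+=\psi-\min(\psi,h)$. The derivative of $\Phi$ in the direction $\pi'-\pi$ is therefore
\[
-d\int_0^1\tilde F(\tilde F-F)+d\int_0^1F(\tilde F-F)=-d\int_0^1(\tilde F-F)^2\ .
\]
So $\psi$ has law $\pi$. It follows that $\pi$ has an atom at $1$, and then also at $0$.

\paragraph{A criterion.} Let $\nu$ be a finite measure on intervals $J=(h^-,h^+)$ with $0\le h^-\le h^+\le1$. Call it \emph{admissible} if the marginals of both endpoints are absolutely continuous with respect to $\pi$. Define
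\[
(\nu,\nu')=\iint|J\cap J'|^2\,\nu(\mathrm dJ)\,\nu'(\mathrm dJ')\ .
\]
Let $\cL\nu$ be $d$ times the image of $\nu\otimes\pi$ under $(J,\psi)\mapsto\big((\psi-h^+)_+,(\psi-h^-)_+\big)$. Since $|J\cap(\psi-J')|=|J'\cap(\psi-J)|$, the map $\cL$ is symmetric for this form. It preserves admissibility, because the law of $D+1$ is absolutely continuous with respect to that of $D$. We claim that $\alpha_\infty<\Phi_*$ if some admissible $\nu$ satisfies
\begin{equation}\label{crit}
(\nu,\cL\nu)>(\nu,\nu)\ .
\end{equation}

By truncation we may assume that the endpoint marginals $\nu^\pm$ have bounded densities. For small $t>0$, choose the random measure in (\ref{rsb}) as follows. With weight $4t\,\nu(\mathrm dJ)$ it is $(\delta_{h^-}+\delta_{h^+})/2$. With weight $(\pi-2t\nu^--2t\nu^+)(\mathrm dh)$ it is $\delta_h$. Its mean is $\pi$. As $y\to0$, the right side of (\ref{rsb}) becomes $\Phi_*+yV(t)/2+O(y^2)$, where
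\[
V(t)=\E\,\mathrm{Var}'\,\psi-\frac d2\,\E\,\mathrm{Var}'\min(h_1,h_2)\ .
\]
It suffices to show that $V(t)<0$ for some $t$.

Two conditionally independent samples $(h,h')$ from the random measure have the law
\[
\int\delta_h^{\otimes2}\,\pi(\mathrm dh)-t\int(\delta_{h^+}-\delta_{h^-})^{\otimes2}\,\nu(\mathrm dJ)\ .
\]
Let $\psi'$ be built from the $h_i'$, with the same $D$. The law of a single sample does not depend on $t$, so $V(t)=U(0)-U(t)$ with
\[
U(t)=\E\,\psi\psi'-\frac d2\,\E\min(h_1,h_2)\min(h_1',h_2')\ .
\]
We expand in $t$. Over $J$, the functions $(\psi-h)_+$ and $\min(\psi,h)$ of $h$ vary by $|J\cap(0,\psi)|$ in modulus. Over $J\times J'$, the mixed second difference of $(\psi-h_1-h_2)_+$ is $|J\cap(\psi-J')|$, and that of $\min(h_1,h_2)$ is $|J\cap J'|$. With $A=\int\E|J\cap(0,\psi)|^2\,\nu(\mathrm dJ)$, the Poisson expansion gives
\begin{align*}
\E\,\psi\psi'&=\mathrm{const}-t\,dA+\tfrac d2\,t^2(\nu,\cL\nu)+O(t^3)\ ,\\
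\E\min(h_1,h_2)\min(h_1',h_2')&=\mathrm{const}-2tA+t^2(\nu,\nu)\ .
\end{align*}
The linear terms cancel in $U$. Thus $V(t)=-\frac d2t^2[(\nu,\cL\nu)-(\nu,\nu)]+O(t^3)$, and the claim follows.

\paragraph{Reduction to a sum over paths.} Suppose that (\ref{crit}) fails for all admissible $\nu$. The unit mass $\nu_0$ on the interval $(0,1)$ is admissible. Put $w_i=(\nu_0,\cL^i\nu_0)$. The choice $\nu=\cL^i\nu_0+\cL^{i+1}\nu_0$ gives $w_{2i+2}+w_{2i+3}\le w_{2i}+w_{2i+1}$. So the $w_i$ are bounded.

Let $\psi_1,\psi_2,\dots$ be i.i.d.\ with law $\pi$. For $l\ge1$ consider the sequences $(s_0,\dots,s_l)$ of positive numbers with $s_{i-1}+s_i=\psi_i$. The possible values of $s_0$ form an interval, whose length we call $\Lambda_l$. Then $w_l=d^l\,\E\Lambda_l^2$. If all $s_i$ are required to exceed $\epsilon\ge0$, the length becomes $(\Lambda_l-2\epsilon)_+$.

Define the bounded self-adjoint operator $\cA_\epsilon f(s)=d\,\E f(\psi-s)$ on $L^2(\epsilon,1)$, where $f$ is extended by zero. Then
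\[
\langle1,\cA_\epsilon^l1\rangle=d^l\,\E(\Lambda_l-2\epsilon)_+\ .
\]
For $\epsilon>0$ this is at most $w_l/(2\epsilon)$, which is bounded in $l$. The spectral measure of the function $1$ is therefore supported in $[-1,1]$, and the expression is at most $1$. Letting $\epsilon\to0$, we obtain
\begin{equation}\label{paths}
d^l\,\E\Lambda_l\le1\qquad\text{for all }l\ge1\ .
\end{equation}
For bounded $f$ this gives $|\langle f,\cA_0^lf\rangle|\le\|f\|_\infty^2$. Such functions are dense, so $\|\cA_0\|\le1$.

Put $\kappa=d\,\pi(\{1\})$. For $l=1$, (\ref{paths}) reads $d\,\E\psi\le1$. If $\pi$ lived on $\{0,1\}$, we would have $\kappa=de^{-\kappa}$ and $d\,\E\psi=\kappa=W(d)>1$. This is where $d>e$ enters. So $\pi$ gives positive mass to $(0,1)$, and $\kappa<d\,\E\psi\le1$.

\paragraph{Fractional fields.} Since $\psi$ has law $\pi$, the Galton--Watson tree carries a stationary family of fields with $h_v=(1-\sum_wh_w)_+$, the sum running over the children of $v$ \cite{AB}. The marked subtrees of the children are independent copies of the whole. Call $v$ \emph{fractional} if $0<h_v<1$. The fields of its children then add up to $1-h_v$. So each of them is zero or fractional, and the number $n(v)$ of fractional children is at least one.

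We define a weight $f$ on the even generations. At the root $o$ put $f(o)=h_o$ if $o$ is fractional. If $f(v)>0$, $w$ is a fractional child of $v$, and $x$ is a child of $w$, put
\[
f(x)=f(v)\,\frac{h_x}{1-h_w}\ .
\]
All other weights are zero. The children of each such $w$ receive the total weight $f(v)$. Since $h_v$ and $h_x$ are both at most $1-h_w$, induction gives $f(x)\le\min(f(v),h_x)$.

Let $v_0=o,\dots,v_{2l}=x$ be the path to a vertex $x$ of generation $2l$. Let $\psi_i$ be the field which $v_{i-1}$ would have without its child $v_i$. If $f(x)>0$, then $h_{v_{i-1}}+h_{v_i}=\psi_i$, and the numbers $s_i=h_{v_i}-(-1)^it$ are positive for $0<t<f(x)$. Hence $f(x)\le\Lambda_{2l}$, evaluated at these $\psi_i$. By Mecke's formula, summing over $x$ produces a factor $d^{2l}$ and makes the $\psi_i$ i.i.d.\ with law $\pi$. By (\ref{paths}), the expected total weight $F_l$ of generation $2l$ is thus at most $1$. Moreover $F_0>0$, and
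\[
F_{l+1}-F_l=\E\sum_vf(v)\,(n(v)-1)\ \ge\ \E\sum_{v:\,n(v)\ge2}f(v)\ ,
\]
where $v$ runs over generation $2l$. So $F_l$ increases to a finite limit $F_\infty$.

Choose $l_0$ with $F_\infty-F_{l_0}\le F_0/2$. Keep only the paths with $n(v_{2i})=1$ for all $l_0\le i<l$. By the last display they still carry an expected weight of at least $F_0/2$. On these paths $\psi_{2i+1}=1$ for $l_0\le i<l$. With the reflection $\mathcal Rg(s)=g(1-s)$ it follows that
\[
F_0/2\ \le\ \big\langle1,\ \cA_0^{2l_0}(\kappa\mathcal R\cA_0)^{l-l_0}\,1\big\rangle\ \le\ \kappa^{l-l_0}\ .
\]
For large $l$ this is impossible. So (\ref{crit}) holds for some admissible $\nu$, and Proposition \ref{prop:strict} is proved.

\section{Calculation of the density of regular sizes}\label{app:dens}

Here Lemma \ref{lem:dens} is proved. Put $\Delta_N=\alpha_{N+1}-\alpha_N$. We first show that
\begin{equation}\label{incr}
\liminf_{N\to\infty}\Delta_N\ge\alpha_\infty\ .
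\end{equation}

We begin with the interpolation of \cite{BGT} in Poisson form. Replace $G_N$ by a graph with $\Po(dN/2)$ edges having independent uniform endpoints, where a loop forces its vertex into the cover. This changes $\alpha_N$ by $O(1)$. An additional edge lowers $\alpha$ exactly if its endpoints belong to all maximum independent sets. Interpolate the edge intensities linearly from two disjoint graphs of sizes $N$ and $M$ to one graph of size $N+M$. Let $n_1,n_2$ count the vertices of the two parts which belong to all maximum independent sets. The derivative of $\E\,\alpha$ along the interpolation is
\[
\frac d2\,\E\Big[\frac{n_1^2}N+\frac{n_2^2}M-\frac{(n_1+n_2)^2}{N+M}\Big]\ge0\ .
\]
Hence, for $N,M\ge2d$,
\begin{equation}\label{super}
\Delta_N+\dots+\Delta_{N+M-1}\ge\alpha_M-O(1)\ .
\end{equation}

Next, the increments vary slowly. Let $G_N^-$ have $N$ vertices and edge probability $d/(N+1)$. From it one obtains $G_{N+1}$ by adding a vertex, and $G_N$ by adding $\Po(d/2+o(1))$ edges. So $\Delta_N=\E\,\varphi(G_N^-)+o(1)$. Here $\varphi$ is the mean increase of $\alpha$ caused by a vertex with $\Po(d)$ uniform neighbors, plus the mean decrease caused by $\Po(d/2)$ uniform edges. The function $\varphi$ is bounded and invariant under isomorphisms. It changes by $O(1/N)$ when an isolated vertex is added.

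Bias the law of $G_{N+1}^-$ by the number of isolated vertices. This number is concentrated, so the law changes by $o(1)$ in total variation. Up to isomorphism, the result is an isolated vertex together with a random graph on $N$ vertices with edge probability $d/(N+2)$. The latter is within $o(1)$ of $G_N^-$ in total variation, because the mean edge numbers differ by $O(1)$. Thus $\Delta_{N+1}-\Delta_N\to0$. With (\ref{super}) this gives $\liminf\Delta_N\ge(\alpha_M-O(1))/M$ for each large $M$, and (\ref{incr}) follows.

Finally put $g_N=\alpha_N-(\alpha_\infty+\gamma)N$ and $g_N^*=\max_{N'\ge N}g_{N'}$. Both are $-\gamma N+o(N)$. If $g_N^*>g_{N+1}^*$, then $g_N=g_N^*$. Since $\alpha_\infty+\gamma=\Phi_*-\gamma$, the pair $(N,1)$ is then regular. In this case (\ref{incr}) also gives
\[
g_N^*-g_{N+1}^*\le g_N-g_{N+1}\le\gamma+o(1)\ .
\]
The sequence $g_N^*$ therefore falls at the mean rate $\gamma$, only at regular $N$, and by at most $\gamma+o(1)$ at a time. So the regular $N$ have density one.

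\end{document}
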